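# Sharp Phase Transition for Sparse Signal Inversion with Impulsive Noise in Randomly Sampled Bounded Systems

Claude

*Autonomous unpublished manuscript*

We determine how many measurements $\ell^1+\ell^1$ regularization, with or without an added $\ell^2$ penalty, needs to recover a given sparse signal. Each measurement is hit, with fixed probability $p$, by an impulse of random sign and arbitrary size. The measurements are independent samples of $N$ uniformly bounded real functions which, together with their squares, obey Riesz-type bounds. Walsh, cosine, and Bernoulli systems are covered, and orthogonality is not required.

First, for a given ratio of the two penalties, we prove a sharp transition at $2V\log(N/V)$ samples. Here $V$ is the least value of $\|\eta\|_{L^2}^2/(1-p)+p\|\eta\|_{L^\infty}^2/(1-p)^2$ over all elements $\eta$ satisfying the source condition. We assume $V\to\infty$, $V\le N^{1-\theta}$ for a fixed $\theta>0$, and a sampling form of finite basis injectivity. The last condition is automatic for uniformly conditioned systems when $V=N^{o(1)}$. Second, we compute the threshold in examples. For Walsh measurements it can be linear or quadratic in the sparsity, depending on the signs of the signal. Third, we exhibit signals for which the $\ell^2$ penalty lowers the required number of Walsh samples from quadratic to essentially linear in the sparsity.

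## 1. Introduction

We study the linear operator equation

$$Ax=y,\qquad (Ax)(t)=\sum_{j=1}^N x_ja_j(t),\tag{1}$$

where $a_1,\dots,a_N$ are real functions on a probability space $(T,\mu)$ and the solution $x^\dagger$ has $s\ll N$ nonzero entries. The data are observed at $m$ independent points $t_i$ of law $\mu$:

$$y_i^\delta=(Ax^\dagger)(t_i)+e_i+\nu_i,\qquad \frac1m\|\nu\|_{\ell^1}\le\delta.\tag{2}$$

The impulse $e_i$ is positive with probability $p/2$, negative with probability $p/2$, and zero with probability $q=1-p$. Its size is arbitrary. The signal is reconstructed by minimizing

$$\mathcal F_{\alpha,\beta}(x)=\frac1m\sum_{i=1}^m\big|(Ax)(t_i)-y_i^\delta\big|+\alpha\|x\|_{\ell^1}+\frac\beta2\|x\|_{\ell^2}^2.\tag{3}$$

For $\beta=0$ this is the $\ell^1+\ell^1$ problem. Ding, Zhao, and Dou [1], building on [2], derived convergence rates for it from a source condition and a finite basis injectivity (FBI) condition. Their noise level includes the impulses. They introduced the $\ell^2$ term to smooth the dual problem and improve stability, and they observed better reconstructions in an ill-conditioned example. This leads to two questions. How many measurements does (3) need to remove the impulses completely? Can the $\ell^2$ term reduce that number?

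For smoothing operators, convergence rates that exploit the impulsive structure of the noise are given in [3, 4]. Sharp thresholds for exact recovery under corruption are known for matrices with independent Gaussian entries, by work of Foygel and Mackey [5], Zhang et al. [6], and Sun et al. [7]. There the $\ell^1+\ell^1$ threshold depends on the signal only through $s$. In the absence of impulses, Gaussian thresholds have been proved or observed to persist for many other matrices [8–10].

For bounded orthonormal systems, Li [11] and Nguyen and Tran [12] showed that $O(s\log^2N)$ samples suffice with a constant fraction of impulses, provided the signal has random signs. Li asked whether the randomness of the signs, and one of the logarithms, can be removed. Chen and De [13] treated arbitrary signals with $s^2\log N$ samples, up to logarithmic factors. The preprint [14] asserts a bound $O(s\log^2N)$ for arbitrary signs and complex Fourier matrices of prime order, which lie outside our real setting. These results are sufficient conditions and do not locate a transition.

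In this paper we locate the transition for each individual signal. Write the penalty in (3) as $\alpha R(x)$, with the ratio $\beta/\alpha$ given, and put

$$V=\min_{A^*\eta\in\partial R(x^\dagger)}\left\{\frac{\|\eta\|_{L^2}^2}{q}+\frac{p\,\|\eta\|_{L^\infty}^2}{q^2}\right\},\qquad m_*=2V\log\frac NV.\tag{4}$$

We require the system to be uniformly bounded and to satisfy Riesz-type bounds with a constant $\kappa=N^{o(1)}$ (Assumption 2). We also require $V\to\infty$, $V\le N^{1-\theta}$, and a sampling form of the FBI condition (Assumption 3). Then the following hold with probability tending to one.

- If $m\ge(1+\varepsilon)m_*$, an explicit $\alpha$ gives an error $O(\delta)$, however large the impulses are (Theorem 8).
- If $m\to\infty$, $m\le(1-\varepsilon)m_*$, and $\delta=0$, no value of $\alpha$ recovers $x^\dagger$ (Theorem 11).

For bounded $\kappa$ and $\beta=0$, the hypotheses hold for every signal with $s\to\infty$ and $\log s=o(\log N)$. In that range, (4) gives the following values. The Walsh signals are supported on a subspace, and $I(p)<q^2$ is Huber's least Fisher information.

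| System | Signs of $x^\dagger$ | Asymptotic threshold |
|---|---|---|
| Bernoulli | arbitrary | $2s\log N/I(p)$ |
| Walsh | bent (flat Walsh transform) | $2s\log N/q^2$ |
| Walsh | random | $4p\,s\log s\,\log N/q^2$ |
| Walsh | constant | $2p\,s^2\log N/q^2$ |

The first row is the Gaussian value. A structured system can therefore do better or much worse than a Gaussian one. The last two rows answer both of the questions of Li mentioned above in the negative. Formula (4) also shows that, for certain Walsh signals, taking $\beta=\alpha$ instead of $\beta=0$ lowers the threshold by a factor of order $s$.

Several ideas come from elsewhere. The functional in (4) has the form of the variance–bias functional of robust statistics [15, 16]. A threshold $2s\log N$ appears in Wainwright's analysis of the Lasso [17]. Inexact dual certificates, corrected on a small exceptional set, go back to [18, 19]. Lemma 10 is an approximate relative of the $\ell^1$-quotient property [20]. Its proof uses Frieze's combination of second moments with concentration [21] and the leave-one-out method of spin glass theory [22].

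The paper is organized as follows. Section 2 proves recovery and the convergence rate above the threshold. Section 3 uses the dual of (4) to prove failure below it. Thresholds are computed in Section 4, and Section 5 concerns the choice of $\alpha$ and $\beta$.

## 2. Regularization Properties

### 2.1. Notation and Assumptions

All objects may depend on $N$, except for the fixed numbers $p,\varepsilon\in(0,1)$, $K\ge1$, and $\theta\in(0,1/2]$. Positive constants $C,c$ depend only on these four numbers. Limits are taken as $N\to\infty$, and inequalities are asserted for large $N$. "With high probability" means with probability tending to one. The inequalities of Bernstein, McDiarmid, and Efron–Stein are used in their standard forms [23].

Let $\sigma_i=\operatorname{sign}e_i$. The pairs $\omega_i=(t_i,\sigma_i)$ are independent copies of $\omega=(t,\sigma)$, where $\sigma$ is independent of $t$. The sizes of the nonzero impulses and the vector $\nu$ may depend on all the $\omega_i$. We write $\hat{\mathbb E}f=m^{-1}\sum_if(\omega_i)$ and $(A^*\eta)_j=\int\eta a_j\,d\mu$. The coordinate projection onto an index set $J$ is $P_J$.

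Let $x^\dagger\neq0$ have support $S$, with $s=|S|$. Given $\rho\ge0$, we take $\beta=\rho\alpha$ and set

$$R(x)=\|x\|_{\ell^1}+\frac\rho2\|x\|_{\ell^2}^2,\qquad \zeta=\operatorname{sign}x^\dagger+\rho x^\dagger.$$

Thus $\partial R(x^\dagger)$ consists of the vectors that equal $\zeta$ on $S$ and have entries in $[-1,1]$ elsewhere.

*Definition 1.* A *source pair* is a pair $(\eta,\lambda)\in L^\infty(\mu)\times(0,\infty)$ with $A^*\eta\in\partial R(x^\dagger)$ and $\|\eta\|_{L^\infty}\le q\lambda$. We associate with it

$$\xi=A^*\eta,\qquad V=\frac{\|\eta\|_{L^2}^2}{q}+p\lambda^2,\qquad L=\log\frac NV,\qquad m_*=2VL,$$

and the set $J=\{j:|\xi_j|>1-\theta\}\supset S$. The pair is *optimal* if it minimizes $V$. In that case $\lambda=\|\eta\|_{L^\infty}/q$, and $V$ is the quantity in (4).

*Assumption 2.* There is $\kappa\ge1$ with $\log\kappa=o(\log N)$ such that the following hold for all $h\in\mathbb R^N$:

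- (i) $|a_j(t)|\le K$ for all $j$ and $t$.
- (ii) $\|h\|_{\ell^\infty}\le\kappa\|Ah\|_{L^1}$ and $\|Ah\|_{L^2}\le\kappa\|h\|_{\ell^2}$.
- (iii) $\|\sum_jh_j(a_j^2-1)\|_{L^2}\le\kappa\|h\|_{\ell^2}$.

Every orthonormal system with values $\pm1$ satisfies this with $K=\kappa=1$. The cosine system $\sqrt2\cos(\pi jt)$ on $[0,1]$ satisfies it with $K=\kappa=\sqrt2$. Multiplying $\mu$ by a probability density with values in $[1/M,M]$ multiplies $\kappa$ by at most $M$. This produces Gram matrices with arbitrarily large condition numbers.

By the Hahn–Banach theorem, (ii) provides functions $b_j$ with

$$|b_j|\le\kappa,\qquad \int b_j\,Ah\,d\mu=h_j.\tag{5}$$

This is the range condition of [24]. By duality, every bounded $w=w(\omega)$ satisfies

$$\sum_j(\mathbb E[wa_j])^2\le\kappa^2\,\mathbb Ew^2,\qquad \sum_j(\mathbb E[w(a_j^2-1)])^2\le\kappa^2\,\mathbb Ew^2.\tag{6}$$

*Assumption 3.* The source pair satisfies the following:

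- (i) $V\to\infty$ and $V\le N^{1-\theta}$.
- (ii) Sampling FBI condition: $\kappa^4|J|\log m_*=o(m_*)$.

Part (i) gives $\theta\log N\le L\le\log N$, so $\kappa=e^{o(L)}$. Part (ii) ensures that the samples control the coefficients in $J$. Remark 16 shows that it cannot be omitted.

**Lemma 4.** *Let Assumption 2 hold. There is a unique optimal source pair. Every source pair satisfies*

$$V\le\lambda^2\le V/p,\qquad s\le\kappa^2q^2V,\qquad |J|\le4\kappa^2V.\tag{7}$$

*Suppose also that $\kappa$ is bounded. Then Assumption 3(i) implies 3(ii) if $\log V=o(\log N)$ or $|J|=o(V)$. In particular, if $\rho=0$, $s\to\infty$, and $\log s=o(\log N)$, the optimal pair satisfies Assumption 3.*

*Proof.* The function $\sum_{j\in S}\zeta_jb_j$ is feasible in (4). For $\rho=0$ it shows that the minimum is at most $(\kappa s/q)^2$. The functional in (4) is strictly convex, coercive, and lower semicontinuous on $L^2$, and the constraint set is closed and convex. Hence there is a unique minimizer.

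For any source pair, $\|\eta\|_{L^2}\le q\lambda$ gives $\|\eta\|_{L^2}^2/q^2\le V\le\lambda^2$. Together with $\|\xi\|_{\ell^2}\le\kappa\|\eta\|_{L^2}$, this proves (7). The remaining claims follow from

$$\frac{|J|\log m_*}{m_*}=\frac{|J|}{V}\cdot\frac{\log(2VL)}{2L},$$

where both factors are bounded and, in each case, one tends to zero. □

Define $\Psi(0,z)=|z|$ and $\Psi(\pm1,z)=\mp z$. For $\delta=0$, the directional derivative of $\mathcal F_{\alpha,\rho\alpha}$ at $x^\dagger$ is $F'(h)+\alpha R'(h)$, where

$$F'(h)=\hat{\mathbb E}\,\Psi(\sigma,Ah),\qquad R'(h)=\langle\zeta,h\rangle+\|P_{S^c}h\|_{\ell^1}.\tag{8}$$

### 2.2. Exact Recovery and Convergence Rate

Throughout this subsection, Assumptions 2 and 3 hold and $m\ge(1+\varepsilon)m_*$. The source pair need not be optimal. Put $\gamma=\varepsilon\theta/100$ and

$$v(\omega)=\begin{cases}\eta(t)/q,&\sigma=0,\\ (1+\gamma)\lambda\sigma,&\sigma\ne0.\end{cases}\tag{9}$$

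Then $|v|\le2\lambda$, $\mathbb E[va_j]=\xi_j$, and $\mathbb Ev^2\le(1+\gamma)^2V$. The values $v(\omega_i)$ form an inexact dual certificate, with error

$$g_j=\hat{\mathbb E}[va_j]-\xi_j.$$

For $j\notin J$ let $c_j=1-|\xi_j|-4\gamma\ge\theta/2$. We measure the reconstruction error in the norm

$$\|h\|_J=\|Ah\|_{L^1}+\lambda^{-1}\|P_{J^c}h\|_{\ell^1}.$$

The assumptions give

$$\sup_t|(Ah)(t)|\le K\|h\|_{\ell^1}\le K(\kappa|J|+\lambda)\|h\|_J=o(m)\,\|h\|_J.\tag{10}$$

**Lemma 5.** *Let $n$ be the number of $j\notin J$ with $|g_j|>c_j$. There is a constant $c_*>0$ such that $\mathbb En\le Ve^{-2c_*L}$.*

*Proof.* By Bernstein's inequality,

$$\mathbb P(|g_j|>c_j)\le2\exp\left(-\frac{mc_j^2}{2\,\mathbb E[v^2a_j^2]+C\lambda}\right),\tag{11}$$

and $\lambda=o(V)$. Call $j$ regular if $|\xi_j|\le\gamma$ and $\mathbb E[v^2a_j^2]\le(1+4\gamma)V$. For regular $j$, the quotient in (11) is at least

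$$\frac{(1+\varepsilon)(1-5\gamma)^2}{1+4\gamma+o(1)}\,L\ge\Big(1+\frac\varepsilon2\Big)L.$$

Since $Ne^{-L}=V$, the regular indices contribute at most $2Ve^{-\varepsilon L/2}$ to $\mathbb En$.

An irregular index has $|\mathbb E[va_j]|>\gamma$ or $\mathbb E[v^2(a_j^2-1)]>\gamma V$. By (6) and (7), there are at most $C\kappa^2V$ such indices. For those outside $J$, the right side of (11) is at most $2e^{-cL}$. The claim follows because $\kappa=e^{o(L)}$. □

When $V$ is a power of $N$, many coordinates may violate their constraints. The next lemma shows that their total effect is negligible.

**Lemma 6.** *There is a random vector $r$ such that $r_j=g_j$ on $J$ and*

$$|g_j-r_j|\le1-|\xi_j|-\gamma\qquad(j\notin J).\tag{12}$$

*For every fixed $\tau\in(0,1)$, with high probability, $|\langle r,h\rangle|\le2\tau\lambda\|h\|_J$ for all $h$.*

*Proof.* For $j\in J$ let $\phi_j(z)=z$. For $j\notin J$ choose an odd $C^2$ function $\phi_j$ that vanishes on $[0,c_j+\gamma]$, has derivative $1$ on $[c_j+2\gamma,\infty)$, and satisfies $0\le\phi_j'\le1$ and $|\phi_j''|\le C$. Set

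$$r_j=\phi_j(g_j)-\mathbb E\phi_j(g_j).$$

Then $r_j=g_j$ on $J$. Outside $J$ we have $|z-\phi_j(z)|\le c_j+2\gamma$ and $|\mathbb E\phi_j(g_j)|\le C\lambda/\sqrt m\le\gamma$. This gives (12).

Let $\mathbb E_i$ denote conditional expectation given $\omega_1,\dots,\omega_i$. Put

$$Y_i=|J|+\mathbb E_in,\qquad k=|J|+Ve^{-c_*L},\qquad \mathcal G=\Big\{\max_{0\le i\le m}Y_i\le k\Big\}.$$

Lemma 5 and Doob's maximal inequality give $\mathbb P(\mathcal G)\ge1-e^{-c_*L}$. Since $(\log m)/m\le(\log m_*)/m_*$, Assumption 3 gives

$$\kappa^4k\log m=o(m).\tag{13}$$

Fix $t\in T$ and let $\psi(t)=\sum_jr_jb_j(t)$. We estimate the martingale differences $D_i=(\mathbb E_i-\mathbb E_{i-1})\psi(t)$. Write

$$g_j=G_{ij}+d_{ij},\qquad d_{ij}=\frac{v(\omega_i)a_j(t_i)-\xi_j}{m}.$$

Here $G_{ij}$ does not depend on $\omega_i$, and $|d_{ij}|\le C\lambda/m\le\gamma/2$. Let $I_{ij}=1$ if $j\in J$, or if $j\notin J$ and $|G_{ij}|>c_j+\gamma/2$. Otherwise let $I_{ij}=0$. Taylor's formula gives

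$$\big|\phi_j(g_j)-\phi_j(G_{ij})-\phi_j'(G_{ij})d_{ij}\big|\le C\frac{\lambda^2}{m^2}I_{ij},\qquad |\phi_j'(G_{ij})|\le I_{ij}.$$

Moreover $\sum_jI_{ij}\le|J|+n$, and $I_{ij}$ does not depend on $\omega_i$. Therefore $\sum_j\mathbb E_iI_{ij}=\sum_j\mathbb E_{i-1}I_{ij}\le Y_{i-1}$. It follows that

$$D_i=\sum_jz_{ij}d_{ij}+O\Big(\frac{\kappa\lambda^2Y_{i-1}}{m^2}\Big),\qquad z_{ij}=b_j(t)\,\mathbb E_{i-1}\phi_j'(G_{ij}).$$

The vector $z_i=(z_{ij})_j$ satisfies $\|z_i\|_{\ell^1}\le\kappa Y_{i-1}$ and $\|z_i\|_{\ell^2}^2\le\kappa^2Y_{i-1}$. The conditional variance of $\sum_jz_{ij}d_{ij}$ is at most $4\lambda^2m^{-2}\|Az_i\|_{L^2}^2$. Since $k\le m$ and $\lambda^2\le m$, on $\{Y_{i-1}\le k\}$ we obtain

$$|D_i|\le\frac{C\kappa\lambda k}{m},\qquad \mathbb E_{i-1}D_i^2\le\frac{C\kappa^4\lambda^2k}{m^2}.\tag{14}$$

We now use Freedman's inequality [25]. It states that a centered martingale with increments bounded by $B$ and total conditional variance at most $W$ exceeds $u$ in modulus with probability at most $2\exp(-u^2/(2W+2Bu/3))$. Apply it to $\sum_iD_i\mathbf 1_{\{Y_{i-1}\le k\}}$, which equals $\psi(t)$ on $\mathcal G$. By (13) and (14),

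$$\mathbb P\big(\mathcal G,\ |\psi(t)|>\tau\lambda\big)\le2\exp\Big(-\frac{c\tau^2m}{\kappa^4k}\Big)\le m^{-3}.$$

On $\mathcal G$ we also have $|\psi(t)|\le C\kappa\lambda k\le\lambda m$. The event $\mathcal G$ does not depend on $t$, so Fubini's theorem yields

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{|\psi|>\tau\lambda}|\psi|\,d\mu\Big]\le\lambda m^{-2}.$$

Finally, (5) and (10) give

$$|\langle r,h\rangle|=\Big|\int\psi\,Ah\,d\mu\Big|\le\Big(\tau\lambda+m\int_{|\psi|>\tau\lambda}|\psi|\,d\mu\Big)\|h\|_J.\tag{15}$$

Markov's inequality completes the proof. □

**Lemma 7.** *There is a constant $C_0$ such that, with high probability, every $h$ satisfies*

$$\|h\|_J\le C_0\Big(\hat{\mathbb E}\big[\mathbf 1_{\{\sigma=0\}}|Ah|\big]+\lambda^{-1}\|P_{J^c}h\|_{\ell^1}\Big).$$

*Proof.* For a constant $M\ge1$, let $\mathcal H=\{h:\|Ah\|_{L^1}+M\lambda^{-1}\|P_{J^c}h\|_{\ell^1}\le1\}$ and

$$Z=\max_{h\in\mathcal H}\Big(q\|Ah\|_{L^1}-\hat{\mathbb E}\big[\mathbf 1_{\{\sigma=0\}}|Ah|\big]\Big).$$

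Let $\chi_i$ be new independent random signs, and put $\tilde g_j=m^{-1}\sum_i\chi_ia_j(t_i)$. Symmetrization and the contraction principle [26, Theorem 4.12] give

$$\mathbb EZ\le4\,\mathbb E\max_{h\in\mathcal H}|\langle\tilde g,h\rangle|.$$

We have $\mathbb E\|\tilde g\|_{\ell^\infty}\le K\sqrt{2\log(2N)/m}\le C/\lambda$. Hence the coordinates outside $J$ contribute at most $C/M$.

For the coordinates in $J$, let $\tilde\psi(t)=\sum_{j\in J}\tilde g_jb_j(t)$. For fixed $t$, this is an average of $m$ independent centered variables, bounded by $K\kappa|J|$ and of variance at most $\kappa^4|J|$. For fixed $\tau>0$, Bernstein's inequality and (13) give $\mathbb P(|\tilde\psi(t)|>\tau)\le m^{-3}$. As in (15),

$$\mathbb E\max_{h\in\mathcal H}|\langle\tilde g,P_Jh\rangle|\le\tau+K\kappa|J|m^{-2}.$$

Thus $\mathbb EZ\le q/4$ if $M$ is large enough.

Let $h^*$ attain the maximum defining $Z$. Replacing $\omega_i$ by an independent copy $(t_i',\sigma_i')$ lowers $Z$ by at most $|(Ah^*)(t_i')|/m$. The Efron–Stein inequality and (10) therefore give

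$$\operatorname{Var}Z\le m^{-1}\max_{h\in\mathcal H}\|Ah\|_{L^\infty}\|Ah\|_{L^1}=o(1).$$

So $Z\le q/2$ with high probability. By homogeneity, every $h$ then satisfies

$$\|Ah\|_{L^1}\le\frac2q\hat{\mathbb E}\big[\mathbf 1_{\{\sigma=0\}}|Ah|\big]+M\lambda^{-1}\|P_{J^c}h\|_{\ell^1},$$

which proves the lemma. □

**Theorem 8** (recovery above the threshold). *Let Assumptions 2 and 3 hold for a source pair $(\eta,\lambda)$, and let $m\ge(1+\varepsilon)m_*$. Choose*

$$\alpha=\frac1{(1+\gamma)\lambda},\qquad\beta=\rho\alpha,\qquad\gamma=\frac{\varepsilon\theta}{100}.$$

*With high probability, simultaneously for all impulse sizes, all $\delta\ge0$, and all $\nu$ in (2), every minimizer $x_\alpha^\delta$ of (3) satisfies*

$$\|A(x_\alpha^\delta-x^\dagger)\|_{L^1}+V^{-1/2}\|P_{J^c}x_\alpha^\delta\|_{\ell^1}\le C\delta.\tag{16}$$

*In particular, $\|x_\alpha^\delta-x^\dagger\|_{\ell^\infty}\le C\kappa\delta$, and $x^\dagger$ is the unique minimizer when $\delta=0$.*

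*Proof.* By (9), for all $\omega$ and all real $z$,

$$\alpha^{-1}\Psi(\sigma,z)+v(\omega)z\ge\gamma\lambda\mathbf 1_{\{\sigma=0\}}|z|.$$

Averaging over the sample gives

$$\alpha^{-1}F'(h)\ge\gamma\lambda\,\hat{\mathbb E}\big[\mathbf 1_{\{\sigma=0\}}|Ah|\big]-\langle\xi+g,h\rangle.$$

By (8) we also have $R'(h)-\langle\xi,h\rangle\ge\sum_{j\notin J}(1-|\xi_j|)|h_j|$. Adding these inequalities and using (12), we obtain

$$\alpha^{-1}F'(h)+R'(h)\ge\gamma\lambda\,\hat{\mathbb E}\big[\mathbf 1_{\{\sigma=0\}}|Ah|\big]+\gamma\|P_{J^c}h\|_{\ell^1}-\langle r,h\rangle.$$

Apply Lemma 7, with $C_0\ge1$, and Lemma 6 with $\tau=\gamma/(4C_0)$. With high probability, $F'(h)+\alpha R'(h)\ge c\|h\|_J$ for all $h$. This event depends only on the $\omega_i$.

By convexity and the triangle inequality,

$$\mathcal F_{\alpha,\beta}(x^\dagger+h)-\mathcal F_{\alpha,\beta}(x^\dagger)\ge F'(h)+\alpha R'(h)-2\delta\ge c\|h\|_J-2\delta.$$

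Taking $h=x_\alpha^\delta-x^\dagger$ and using (7) proves (16). □

## 3. Dual Problem and Failure below the Threshold

We now take the optimal source pair and construct a direction in which both the fidelity and the penalty decrease. Its deterministic part is a Lagrange multiplier of (4).

**Lemma 9.** *Let Assumption 2 hold and let $(\eta,\lambda)$ be optimal. There is a vector $h^0$ supported in $J$ such that, with $u=Ah^0-\eta/q$,*

$$R'(-h^0)=-V,\qquad q\|u\|_{L^1}\le p\lambda.$$

*Proof.* Let $Q(\eta)$ be the functional in (4), and put $\Phi(\xi')=\inf\{Q(\eta'):A^*\eta'=\xi'\}$. By (5), $\Phi$ is finite on $\mathbb R^N$. It is convex and homogeneous of degree two, and $\xi$ minimizes it over the box $\partial R(x^\dagger)$. Hence there is $2h^0\in\partial\Phi(\xi)$ with

$$\langle h^0,\xi'-\xi\rangle\ge0\qquad\text{for all }\xi'\in\partial R(x^\dagger).$$

This forces $h_j^0=0$ whenever $|\xi_j|<1$. It also gives $R'(-h^0)=-\langle h^0,\xi\rangle$, which equals $-\Phi(\xi)=-V$ by homogeneity.

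Let $f=\operatorname{sign}u$. For $z>0$, the subgradient inequality and $|f|\le1$ give

$$V+2z\int f\,Ah^0\,d\mu\le Q(\eta+zf)\le V+\frac{2z}q\Big(\int f\eta\,d\mu+p\lambda\Big)+O(z^2).$$

Subtract $V$, divide by $2z$, and let $z\to0$. This yields $\|u\|_{L^1}\le p\lambda/q$. □

The random part of the direction uses the columns outside $S$ to imitate a prescribed function on the sample.

**Lemma 10.** *Let Assumptions 2 and 3(i) hold, let $m\to\infty$, and fix $\varepsilon'\in(0,1)$. Let $U=U(\omega)$ be bounded, with $\Delta=\sup|U|$. Suppose that*

$$V^{-1/2}\le\Delta=o(1),\qquad \mathbb EU^2\ge p\Delta^2,\qquad H:=\frac m2\,\mathbb EU^2\le(1-\varepsilon')L.$$

*Then there is a random probability vector $\pi$, vanishing on $S$, such that $\Delta^{-1}\hat{\mathbb E}|A\pi-U|\to0$ in probability.*

*Proof.* The hypotheses give $m\Delta^2\le CL$ and $m\le CVL$. Let $\mathcal N$ be the set of $j\notin S$ with

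$$|\mathbb E[Ua_j]|\le1/m,\qquad |\mathbb E[U^2(a_j^2-1)]|\le1/m.$$

By (6) and (7), at most $C\kappa^2VL^2=o(N)$ indices are excluded. Put $X_j=\sum_iU(\omega_i)a_j(t_i)$. Uniformly for $j\in\mathcal N$ and $0\le z\le2$,

$$\mathbb Ee^{zX_j}=\Big(1+\frac{z^2}2\mathbb EU^2+O(m^{-1}+\Delta^3)\Big)^m=e^{z^2H+o(L)}.\tag{17}$$

Define

$$\Gamma=2H+\frac{\varepsilon'L}2,\qquad W_j=e^{\min(X_j,\Gamma)},\qquad Z=\sum_{j\in\mathcal N}W_j.$$

Let $\pi_j=W_j/Z$ on $\mathcal N$ and $\pi_j=0$ elsewhere.

We first show that $\pi$ is spread out. Taking $z=1+\varepsilon'/4$ in (17) gives

$$\mathbb E\big[e^{X_j}\mathbf 1_{\{X_j>\Gamma-1\}}\big]\le e^{-(z-1)(\Gamma-1)}\,\mathbb Ee^{zX_j}\le e^{H-\varepsilon'^2L/16+o(L)}.\tag{18}$$

Hence $\mathbb EZ=Ne^{H+o(L)}$.

For each $j$, (6) shows that $|\mathbb E[U^2a_ja_l]|\le1/m$ for all but $C\kappa^2L^2=e^{o(L)}$ indices $l$. When $j,l\in\mathcal N$ satisfy this inequality, the expansion used in (17) gives $\mathbb E[W_jW_l]\le e^{2H+o(L)}$. For the remaining pairs we use $W_l\le e^\Gamma\le Ne^H$. Therefore

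$$\mathbb EZ^2\le e^{o(L)}(\mathbb EZ)^2.$$

The Paley–Zygmund inequality now gives $\mathbb P(Z\ge\mathbb EZ/2)\ge e^{-o(L)}$.

Changing one sample changes $\log Z$ by at most $2K\Delta$. By McDiarmid's inequality,

$$\mathbb P\big(|\log Z-\mathbb E\log Z|\ge z\big)\le2e^{-cz^2/L}\qquad(z>0).$$

Comparing the last two probability bounds yields $\mathbb E\log Z\ge\log\mathbb EZ-o(L)$. Hence $Z\ge Ne^{H-o(L)}$ with high probability. Combining this with $W_j\le e^\Gamma$, (18), and Markov's inequality, we obtain with high probability

$$\max_j\pi_j\le V^{-1}e^{-\varepsilon'L/3},\qquad \sum_{j:\,X_j>\Gamma-1}\pi_j\le e^{-\varepsilon'^2L/20}.\tag{19}$$

Next we evaluate $A\pi$ at the sample points. Define $W^{(i)}$ and $\pi^{(i)}$ by omitting the $i$th term from every $X_j$. Then $W_j/W_j^{(i)}$ and $\pi_j/\pi_j^{(i)}$ are $1+O(\Delta)$ on $\mathcal N$. When $X_j\le\Gamma-1$, the cap is inactive in both weights, and

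$$W_j/W_j^{(i)}=1+U(\omega_i)a_j(t_i)+O(\Delta^2).$$

On the event (19), uniformly in $i$, it follows that

$$(A\pi)(t_i)=(1+O(\Delta))\Big(\sum_j\pi_j^{(i)}a_j(t_i)+U(\omega_i)\sum_j\pi_j^{(i)}a_j(t_i)^2+o(\Delta)\Big).$$

Consequently,

$$|(A\pi)(t_i)-U(\omega_i)|\le2\Big|\sum_j\pi_j^{(i)}a_j(t_i)\Big|+2\Big|\sum_j\pi_j^{(i)}\big(a_j(t_i)^2-1\big)\Big|+o(\Delta).\tag{20}$$

The event (19) is contained in $\mathcal E_i=\{\max_j\pi^{(i)}_j\le2V^{-1}e^{-\varepsilon'L/3}\}$. Both $\mathcal E_i$ and $\pi^{(i)}$ are independent of $\omega_i$. On $\mathcal E_i$, Assumption 2 bounds the mean over $t_i$ of each absolute value on the right of (20) by

$$\kappa\|\pi^{(i)}\|_{\ell^2}\le\sqrt2\,\kappa V^{-1/2}e^{-\varepsilon'L/6}=o(\Delta).$$

Averaging over $i$ and applying Markov's inequality completes the proof. □

**Theorem 11** (failure below the threshold). *Let Assumptions 2 and 3 hold for the optimal source pair. Let $\delta=0$, $m\to\infty$, and $m\le(1-\varepsilon)m_*$. With high probability there is a vector $h$ with*

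$$F'(h)<0\qquad\text{and}\qquad R'(h)<0.$$

*On this event, whatever the impulse sizes, $x^\dagger$ does not minimize $\mathcal F_{\alpha,\rho\alpha}$ for any $\alpha>0$. If $\kappa$ is bounded, Assumption 3(ii) is not needed.*

*Proof.* By passing to subsequences, we may assume that $m/m_*$ is bounded away from zero or tends to zero. In the first case put $\gamma=\varepsilon/20$. In the second put $\gamma=\min\{m_*/m,V\}^{1/4}$, so that $\gamma\to\infty$. Define $v$ by (9) with this value of $\gamma$, and set

$$D=(1-\varepsilon/20)V,\qquad U=v/D.$$

Then $\Delta=(1+\gamma)\lambda/D$ satisfies $V^{-1/2}\le\Delta=o(1)$, and $\mathbb EU^2\ge p\Delta^2$. In both cases,

$$\frac m2\,\mathbb EU^2\le\frac m{m_*}\Big(\frac{1+\gamma}{1-\varepsilon/20}\Big)^2L\le\Big(1-\frac\varepsilon2\Big)L.$$

Take $\pi$ from Lemma 10 and $h^0,u$ from Lemma 9. Put $h=D\pi-h^0$. Since $R'$ is subadditive and $\pi$ vanishes on $S$,

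$$R'(h)\le D-V<0.$$

The function $\Psi(\sigma,\cdot)$ is $1$-Lipschitz, and

$$\Psi(\sigma,v-Ah^0)=G-(1+\gamma)\lambda\sigma^2,\qquad G:=\mathbf 1_{\{\sigma=0\}}|u|+\sigma Ah^0.$$

Lemma 10 and the law of large numbers for $\hat{\mathbb E}\sigma^2$ give

$$F'(h)\le\hat{\mathbb E}G-(1+\gamma)\lambda\big(p-o_{\mathbb P}(1)\big),\tag{21}$$

where $o_{\mathbb P}(1)$ tends to zero in probability.

By Lemma 9, $\mathbb EG\le p\lambda$ and $\|Ah^0\|_{L^1}\le\lambda/q$. Since $h^0$ is supported in $J$, we have $\|h^0\|_{\ell^1}\le\kappa|J|\lambda/q$. Thus

$$\mathbb E|G|\le C\lambda,\qquad \sup|G|\le C\kappa|J|\lambda.$$

In the first case, $\operatorname{Var}(\hat{\mathbb E}G)\le C\kappa|J|\lambda^2/m=o(\lambda^2)$. The right side of (21) is then at most $-\lambda(p\gamma-o_{\mathbb P}(1))$. In the second case, $\hat{\mathbb E}G/\lambda$ is bounded in probability while $\gamma\to\infty$. In both cases $F'(h)<0$ with high probability.

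Assumption 3(ii) was used only to obtain $\kappa|J|=o(m_*)$. For bounded $\kappa$, this follows from (7). □

## 4. Computation of Thresholds

From now on $V$ and $m_*$ refer to the optimal pair unless stated otherwise. We call $m_*$ the *threshold* when Theorems 8 and 11 both apply. The notation $f\sim g$ means $f/g\to1$.

### 4.1. Independent Entries

Let $Z$ be standard normal, and let $k>0$ be the unique solution of $q\,\mathbb E(|Z|-k)_+=pk$. Write $[z]_k=\max(-k,\min(z,k))$ and

$$I(p)=q\,\mathbb E[Z]_k^2+pk^2=q\,\mathbb E\big(Z[Z]_k\big).$$

This is the least Fisher information of a $p$-contaminated normal law [15]. The Cauchy–Schwarz inequality gives $I(p)^2\le q^2\,\mathbb E[Z]_k^2<q^2I(p)$, so $I(p)<q^2$.

**Proposition 12.** *Let the $a_j$ be independent uniform signs, let $\rho=0$, and let $s\to\infty$. Then $V\sim s/I(p)$. If also $\log s=o(\log N)$, the threshold is asymptotic to $2s\log N/I(p)$.*

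*Proof.* Let $Z_s=s^{-1/2}A\zeta$. The central limit theorem applies to all the expectations below, since $\mathbb EZ_s^2=1$ and the integrands grow at most linearly.

By symmetry, $\sqrt s\,[Z_s]_k/\mathbb E(Z_s[Z_s]_k)$ is feasible in (4). This gives $V\le(1+o(1))s/I(p)$. Conversely, the optimal $\eta$ satisfies

$$\sqrt s=\mathbb E[\eta Z_s]\le\|\eta\|_{L^2}\big\|[Z_s]_k\big\|_{L^2}+\|\eta\|_{L^\infty}\mathbb E(|Z_s|-k)_+\le\sqrt{V\,(I(p)+o(1))},$$

by the Cauchy–Schwarz inequality and the choice of $k$. Lemma 4 verifies Assumption 3. □

This agrees with the Gaussian theory [5–7], in which the threshold solves, to leading order,

$$m=2s\log(N/s)+m\min_{z\ge0}\big\{p(1+z^2)+q\,\mathbb E(|Z|-z)_+^2\big\}.$$

The minimum is attained at $z=k$ and equals $1-I(p)$.

### 4.2. Walsh Measurements

Let $N=2^n$ and $a_j(t)=(-1)^{j\cdot t}$ for $j,t\in\mathbb F_2^n$. If $\mu$ has density $d$ with respect to the uniform measure, the eigenvalues of the Gram matrix are the values of $d$. The next formula therefore also shows the effect of ill-conditioning.

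**Proposition 13.** *Let $S$ be a subspace of $\mathbb F_2^n$, and let $d>0$ be constant on the cosets of $S^\perp$. Then the optimal pair has $\eta=A\zeta/d$, $J=S$, and*

$$V=\frac1{qN}\sum_t\frac{(A\zeta)(t)^2}{d(t)}+\frac p{q^2}\max_t\frac{(A\zeta)(t)^2}{d(t)^2}.\tag{22}$$

*Proof.* The vector $A^*\eta$ consists of the Walsh coefficients of $\eta d$. Averaging a feasible $\eta$ over the cosets of $S^\perp$ preserves the coefficients in $S$ and removes the others. It therefore produces $A\zeta/d$, which is again feasible. The averaging increases neither norm in (4). □

A sign vector $\zeta$ on a subspace $S$ is called *bent* if $|A\zeta|\equiv\sqrt s$.

**Corollary 14.** *Let $\mu$ be uniform, let $S$ be a subspace, let $\rho=0$, and let $s\to\infty$.*

- *(i) If the signs are bent and $\log s=o(\log N)$, the threshold is asymptotic to $2q^{-2}s\log N$.*
- *(ii) If the signs are independent and uniform, chosen independently of the samples, and $s\le N^{1-2\theta}$, the ratio of the threshold to $4pq^{-2}s\log s\,\log(N/s)$ tends to one in probability.*
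- *(iii) If the signs are constant and $s\le N^{1/2-\theta}$, the threshold is asymptotic to $2pq^{-2}s^2\log(N/s^2)$.*

*Proof.* By (22), $V=s/q+p\|A\zeta\|_{L^\infty}^2/q^2$. In case (i), $\|A\zeta\|_{L^\infty}=\sqrt s$. In case (iii), $\|A\zeta\|_{L^\infty}=s$. In case (ii), $\|A\zeta\|_{L^\infty}/\sqrt{2s\log s}\to1$ in probability, by a theorem of Rodier [27]; see also [28, Theorem 1]. Lemma 4 verifies Assumption 3, since $|J|=s=o(V)$ in cases (ii) and (iii). □

Cases (i) and (iii) are extremal. For uniform Walsh sampling and $\rho=0$, every $s$-sparse signal has $s/q^2\le V\le s/q+ps^2/q^2$. The lower bound is in (7), and the upper bound follows by taking $\eta=A\zeta$.

*Remark 15.* Li [11, Theorem 1.2] proved exact $\ell^1+\ell^1$ recovery from $Cs\log^2N$ independent bounded isotropic measurements with a small constant fraction of impulses. He assumed random signs for both the signal and the impulses. Choose $p$ below his admissible fraction and condition on the positions of the impulses. Case (ii), with $s$ of order $\sqrt N$, shows that the second logarithm is necessary. Conditioning also on the signs of the impulses, case (iii) with $s$ of order $N^{1/4}$ shows that his theorem does not extend to fixed signs. Both conclusions hold for every choice of the regularization parameter.

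Quadratic growth also occurs for the cosine system. Let $x^\dagger$ be positive on $S=\{1,\dots,s\}$, and put $h_j=(1-j/(s+1))_+$. Positivity of the Fejér kernel gives $\|Ah\|_{L^1}\le\sqrt2$, while $\langle\xi,h\rangle\ge s/2$. Hence $V\ge ps^2/(8q^2)$.

*Remark 16.* Assumption 3(ii) cannot be omitted from Theorem 8. Take bent signs on a subspace of size $s=N^{1-2\theta+o(1)}$. If $\theta$ is small, then $2m_*\le\frac12s\log s$. By the coupon collector theorem, with high probability $\lceil2m_*\rceil$ uniform samples miss some coset $t_0+S^\perp$. The vector $h$ with entries $a_j(t_0)$ on $S$, and zero elsewhere, then has $F'(\pm h)=0$ and $R'(\pm h)=\pm(A\zeta)(t_0)\ne0$. So $x^\dagger$ is not a minimizer for any $\alpha>0$.

## 5. Choice of the Parameters $\alpha$ and $\beta$

The parameter in Theorem 8 depends on the source pair. When the second term in (4) dominates, as in Corollary 14(ii) and (iii), the threshold is attained by a choice that does not involve the signal.

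**Proposition 17.** *Let Assumptions 2 and 3 hold for the optimal pair. Suppose that $\|\eta\|_{L^2}^2=o(V)$ and $(1+\varepsilon)^3m_*\le m\le N^{1-\theta}$. Choose*

$$\alpha=(1+\varepsilon)\sqrt{\frac{2p\log(N/m)}{m}},\qquad\beta=\rho\alpha.$$

*Then, with high probability, every minimizer of (3) satisfies $\|A(x_\alpha^\delta-x^\dagger)\|_{L^1}\le C\delta$.*

*Proof.* Put $\lambda'=1/((1+\gamma)\alpha)$, where $\gamma=\varepsilon\theta/100$. Since $\log(N/m)\le L$, we have $p\lambda'^2\ge V\ge p\lambda^2$. Thus $(\eta,\lambda')$ is a source pair, with value $V'\sim p\lambda'^2$. It has the same set $J$, and $V\le V'\le N^{1-\theta}$, so it satisfies Assumption 3. Moreover,

$$2V'\log\frac N{V'}\sim\frac{m}{(1+\gamma)^2(1+\varepsilon)^2}.$$

Theorem 8 therefore applies to this pair. □

We turn to $\beta$ and write $V(\rho)$ for the minimum in (4). There are two familiar situations in which the $\ell^2$ term cannot lower it.

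**Proposition 18.** *If the $a_j$ are independent uniform signs, or if the nonzero entries of $x^\dagger$ have equal modulus, then $V(\rho)\ge V(0)$ for every $\rho\ge0$.*

*Proof.* Let $\eta$ be feasible for the ratio $\rho$. In the first case, average $\eta$ over the random operation that resamples each coordinate $j\in S$ independently with probability $1-1/|\zeta_j|$. This increases neither norm. It divides $(A^*\eta)_j$ by $|\zeta_j|$ on $S$ and leaves the other coefficients unchanged. In the second case, divide $\eta$ by the common value of $|\zeta_j|\ge1$ on $S$. In both cases the result is feasible for $\rho=0$. □

For structured systems and unequal amplitudes, the gain can be of order $s$. The $\ell^2$ term changes the vector that the source element must interpolate, and this can remove its peaks.

**Theorem 19.** *Consider uniformly sampled Walsh measurements with $\delta=0$. Let $s=4^k\to\infty$ and $s\le N^{1/2-\theta}$. There are $s$-sparse signals, with nonzero entries in $\{5,-1\}$, for which the following hold.*

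- *(i) For $\beta=0$, the threshold is asymptotic to $\dfrac p{2q^2}\,s^2\log\dfrac N{s^2}$.*
- *(ii) If $m/(s\log N)\to\infty$, a suitable choice $\beta=\alpha$ gives exact recovery with high probability.*
- *(iii) If $\log s=o(\log N)$, the threshold for $\beta=\alpha$ is asymptotic to $\dfrac{24(1+2p)}{q^2}\,s\log N$.*

*Proof.* Identify a subspace $S$ of size $s$ linearly with $\mathbb F_{2^k}\times\mathbb F_{2^k}$. Choose distinct nonzero $c_1,c_2\in\mathbb F_{2^k}$ and put $c_3=c_1+c_2$. Define vectors supported on $S$ by

$$f_l(u,w)=(-1)^{\operatorname{Tr}(c_luw)}\quad(l=1,2,3),\qquad f=f_1+f_2+f_3.$$

Summing first over $u$ shows that $|Af_l|\equiv\sqrt s$ and $(Af_l)(0)=\sqrt s$. Since $f_3=f_1f_2$, the vector $f$ takes only the values $3$ and $-1$ on $S$.

Let $x^\dagger_j=5$ where $f=3$, and let $x_j^\dagger=-1$ where $f=-1$. Then

$$\operatorname{sign}x^\dagger=\tfrac12(f-\mathbf 1_S),\qquad \operatorname{sign}x^\dagger+x^\dagger=2f.$$

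For $\rho=0$ we obtain $\|A\zeta\|_{L^\infty}=s/2+O(\sqrt s)$. For $\rho=1$ we obtain $\|A\zeta\|_{L^\infty}=6\sqrt s$ and $\|\zeta\|_{\ell^2}^2=12s+24\sqrt s$. Proposition 13 gives

$$V(0)\sim\frac{ps^2}{4q^2},\qquad V(1)\sim\frac{12(1+2p)s}{q^2}.$$

Parts (i) and (iii) now follow from Lemma 4 and Theorems 8 and 11.

For (ii), take $\rho=1$ and $\eta=A\zeta$. Enlarge $\lambda$ until the source pair has value

$$V'=s\min\Big\{\Big(\frac m{s\log N}\Big)^{1/2},\ \log N\Big\}.$$

Then $|J|=s=o(V')$, $V'\le N^{1-\theta}$, and $V'\log N=o(m)$. Lemma 4 and Theorem 8 apply. □

## 6. Conclusion

Under Assumptions 2 and 3, the source condition determines the exact asymptotic number of samples that (3) needs to remove impulsive noise. Above $2V\log(N/V)$ samples, a suitable parameter gives an error linear in the nonimpulsive noise level. Below it, no parameter with the same ratio $\beta/\alpha$ gives exact recovery. The formula reproduces the Gaussian value for independent signs. For Walsh measurements it shows that the signs of the signal and the $\ell^2$ penalty can each change the threshold by a factor of order $s$.

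The results concern real, uniformly bounded systems, independent sampling, and impulses of symmetric sign and fixed density. They do not cover localized bases such as wavelets, operators for which $\kappa$ grows like a power of $N$, or sparsity proportional to $N$.
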